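# The Minimax Rate for Eigenvalue-Regularized Integrated Covariance Estimation When Volatility Responds to Past Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimator NERIVE of Lam and Feng (2018) splits high-frequency data in time and approximates an ideal eigenvalue-regularized integrated covariance matrix. Its stated rate, $n^{-1/6}$, does not involve the number of assets $p$, but it assumes that volatility is independent of the Brownian motion driving prices. We determine what is possible without this assumption. Our class allows pervasive factors, bounded drift and non-synchronous trading. It requires bounded individual variances, spot covariance matrices that are bounded below and comparable within each partition, and independent sub-Gaussian microstructure noise. For $p\to\infty$ with $p=O(n)$, we prove a minimax lower bound of order $\min\{1,\,p^{3/8}(\log p)^{1/8}n^{-1/4}\}$ for the ideal matrix. Whenever this tends to zero, it is attained by pre-averaging over a window shorter than the classical one. Uniform consistency is therefore possible if and only if $p^3\log p=o(n^2)$. When $p$ is proportional to $n$, we also give two models with the same law for the data and all spot eigenvalues in $[1,2]$. No estimator is consistent under both, for the ideal matrix or for the spectral distribution of the integrated covariance matrix, even without noise.

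*Key words and phrases.* Data splitting; Integrated covariance matrix; Leverage effect; Microstructure noise; Minimax lower bound; Nonlinear shrinkage.

*JEL classification:* C13, C14, C55, C58.

## 1 Introduction

A large covariance matrix is hard to estimate, but the variance of a given portfolio is not. Eigenvalue regularization by data splitting (Abadir et al., 2014; Lam, 2016) exploits this. One part of the sample supplies $p$ orthogonal portfolios, and another part is used to estimate their variances. Lam and Feng (2018) brought the idea to noisy high-frequency prices. Their Theorem 2 states that NERIVE is within $O_P(n^{-1/6})$ of an ideal matrix, which uses the same portfolios with their true integrated variances. It covers $p\asymp n$ without pervasive factors and $p\asymp n^{2/3}$ with them. A working paper of Lam and Qian extends the method to other realized measures.

Assumption (V1) of Lam and Feng makes volatility independent of all other processes. This excludes the leverage effect, by which we mean any dependence of volatility on past price shocks. In fixed dimension the restriction is unnecessary: pre-averaging attains the optimal rate $n^{-1/4}$ with or without leverage (Gloter and Jacod, 2001; Jacod et al., 2009; Christensen et al., 2010). One might therefore expect a better proof, or a better estimator, to remove it.

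To see the obstacle, consider a momentum factor, which is long the assets that rose on Monday and short those that fell. The eigenvectors computed from the rest of the week find this portfolio. Its realized variance on Monday is inflated, because it was formed from Monday's returns. The statistician has split the sample, but the market has carried information across the split.

We show that no estimator escapes this effect, and we find its exact order. Over the class in Section 3, the optimal rate for the ideal matrix is

$$r_n=\Big(\frac{p^3\log p}{n^2}\Big)^{1/8}. \tag{1.1}$$

The exponent comes from an asymmetry. Volatility can react to the efficient price, so the sampling error of that price must be controlled in all directions at once. The microstructure noise is independent of volatility, so it needs to be controlled in only $p$ directions. The best estimator accepts more noise in exchange for less sampling error. Both regimes of Lam and Feng lie outside the range of consistency, and their regime $p\asymp n^{2/3}$ lies on its boundary up to a logarithm.

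In related work, Zheng and Li (2011) and Xia and Zheng (2018) recover the spectral distribution when the volatility is a scalar process times a fixed matrix, the scalar depending on $o(p)$ Brownian coordinates. Xia and Zheng argue informally that some structure is needed. Our Theorem 6 proves an impossibility of this kind. Ding and Zheng (2022) show that matrix-valued feedback in BEKK models distorts the sample spectrum, and they correct for it within that model. Christensen et al. (2022) bound the error of the whole realized covariance matrix under general leverage, without noise. None of these papers gives a lower bound for a data-splitting target.

Our problem is also related to the estimation of adaptively chosen functionals (Russo and Zou, 2016; Wang et al., 2016). In randomized selective inference (Tian and Taylor, 2018), selection uses noisy data and inference uses clean data. Here the roles are reversed.

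Section 2 gives the model and the estimator. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in Section 5.

## 2 Framework and Methodology

On a space with filtration $(\mathcal F_t)_{0\le t\le1}$, the $p$ efficient log-prices satisfy

$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad X_0=0,$$

where $W$ is a standard Brownian motion and $\mu,\sigma$ are progressively measurable. Write $V_t=\sigma_t\sigma_t^T$. Fix $L\ge2$, put $\tau_j=j/L$, and define

$$\Sigma_j=\int_{\tau_{j-1}}^{\tau_j}V_t\,dt,\qquad \Sigma=\sum_{j=1}^L\Sigma_j.$$

The all-refresh times $0=v_0<\dots<v_{nL}=1$ satisfy $v_{nj}=\tau_j$. Asset $a$ has previous-tick times $t^a_s\in(v_{s-1},v_s]$. We observe

$$Y(s)=X(s)+\epsilon(s),\qquad X(s)=\big(X^{(a)}_{t_s^a}\big)_{a\le p},\qquad s=1,\dots,nL.$$

When we work within one partition, we number its observations $1,\dots,n$.

Our lower bounds use only *basic models*. In a basic model $\mu=0$, $t_s^a=v_s=s/(nL)$, the $\epsilon(s)$ are i.i.d. $N(0,\eta^2I_p)$ with a fixed known $\eta\in[0,1]$, and $V_t$ is constant, possibly random, on each $[\tau_{j-1},\tau_j)$.

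### 2.1 The Two-Scale Estimator and the Ideal Matrix

Write $x^{\otimes2}=xx^T$. For $K\asymp n^{2/3}$, the two-scale matrix (Zhang, 2011) of partition $j$, normalized as in Lam and Feng, is

$$\widetilde\Sigma_j=\frac1K\sum_{s=K+1}^n\{Y(s)-Y(s-K)\}^{\otimes2}-\kappa\sum_{s=2}^n\{Y(s)-Y(s-1)\}^{\otimes2},\qquad \kappa=\frac{n-2K+1}{K(n-1)}. \tag{2.1}$$

Let $P_{-j}$ be an orthogonal eigenmatrix of $\widetilde\Sigma_{-j}=\sum_{\ell\ne j}\widetilde\Sigma_\ell$, chosen by a fixed measurable rule, and put

$$\Phi_j(A)=P_{-j}\,\mathrm{diag}(P_{-j}^TAP_{-j})\,P_{-j}^T.$$

NERIVE is $\sum_j\Phi_j(\widetilde\Sigma_j)$. The ideal matrices that it approximates are

$$T_j=\Phi_j(\Sigma_j),\qquad T=\sum_{j=1}^LT_j.$$

Estimators are symmetric matrices throughout, and $\|\cdot\|$ is the spectral norm. We use the relative error

$$d(A,T)=\|T^{-1/2}AT^{-1/2}-I_p\|=\sup_{x\neq0}\frac{|x^T(A-T)x|}{x^TTx}.$$

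The spectral radius is at most the spectral norm, and Loewner inequalities can be summed. Hence

$$d(A,T)\le\|AT^{-1}-I_p\|,\qquad d\Big(\sum_jA_j,T\Big)\le\max_j\|A_jT_j^{-1}-I_p\|. \tag{2.2}$$

A lower bound for $d$ thus applies to both losses in Theorem 2 of Lam and Feng.

The momentum example already makes NERIVE diverge.

**Proposition 1.** *Take the basic model with $V_t=I_p$ before $\tau_{L-1}$ and $V_t=I_p+\beta\beta^T$ afterwards, where $\beta_a=\mathrm{sign}(X^{(a)}_{\tau_1})$ and the noise is independent of $X$. If $p/n^{1/3}\to\infty$, then*

$$\|\Phi_1(\widetilde\Sigma_1)T_1^{-1}-I_p\|\ge\{2/\pi-o_P(1)\}\,pK/n.$$

### 2.2 A Short-Window Estimator

Set

$$k=\big\lceil n^{1/2}(\log p/p)^{1/4}\big\rceil,\qquad \psi=(2k^3+k)/3.$$

In partition $j$, let $\bar Y_i=\sum_{l=1}^k\{Y(i+k+l)-Y(i+l)\}$ and

$$S_j=\frac1\psi\sum_{i=0}^{n-2k}\Big[\bar Y_i^{\otimes2}-\sum_{l=1}^k\{Y(i+2l)-Y(i+2l-1)\}^{\otimes2}\Big]. \tag{2.3}$$

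This is the pre-averaging estimator of Jacod et al. (2009), with a correction that removes the noise bias exactly even when the noise variance changes over time. Our estimator is

$$\widehat\Sigma_j=\Phi_j(S_j),\qquad\widehat\Sigma=\sum_j\widehat\Sigma_j.$$

Lam and Feng already combine pre-averaging with their regularization in simulations. The new feature is the window, which is shorter than the classical $n^{1/2}$ by the factor $(\log p/p)^{1/4}$.

## 3 Asymptotic Theory

Fix $C_0\ge2$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

**(D)** *Drift.* $|\mu_t^{(a)}|\le C_0$ for all $a$ and $t$.

**(V)** *Volatility.* $(V_t)_{aa}\le C_0$ for all $a$ and $t$. For each $j$ there is an $\mathcal F_{\tau_{j-1}}$-measurable $\Gamma_j\succeq I_p$ with $\Gamma_j\preceq V_t\preceq C_0\Gamma_j$ on $[\tau_{j-1},\tau_j)$.

**(E)** *Noise.* The $\epsilon(s)$ are centered, mutually independent and jointly independent of $\mathcal F_1$. They satisfy $E\exp\{x^T\epsilon(s)\}\le\exp(C_0\|x\|^2)$ for all $x$.

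**(A)** *Sampling.* The observation times are non-random, and $v_s-v_{s-1}\le C_0/n$.

The matrices $\Gamma_j$ are unknown and may have eigenvalues of order $p$, so pervasive factors are allowed. No independence between $\sigma$ and $W$ is assumed. Our noise assumption is more restrictive than that of Lam and Feng, who allow weak dependence and heavier tails.

**Theorem 2.** *Suppose $p\ge2$ and $r_n\le1$. Uniformly over $\mathcal P$,*

$$\max_j\|\widehat\Sigma_jT_j^{-1}-I_p\|=O_P(r_n),\qquad d(\widehat\Sigma,T)=O_P(r_n).$$

In particular, $\widehat\Sigma$ is positive definite with probability tending to one if $r_n\to0$. Our main result is the matching lower bound.

**Theorem 3.** *Suppose $p\to\infty$ and $p=O(n)$, and fix $\eta\in(0,1]$. There is $c>0$ such that, for all large $n$, there are two basic models $\mathbb P_0,\mathbb P_1\in\mathcal P$ for which every estimator $\check\Sigma$ satisfies*

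$$\max_{i=0,1}\mathbb P_i\big\{d(\check\Sigma,T)\ge c\min(1,r_n)\big\}\ge1/3.$$

*If $r_n$ is replaced by $(p^{3/2}/n)^{1/4}$, the models can be chosen with a single pervasive factor, with loadings $\pm1$ and active in the last partition, and with $\sigma$ independent of $W$ under $\mathbb P_1$.*

**Corollary 4.** *Suppose $p\to\infty$ and $p=O(n)$. An estimator with $d(\check\Sigma,T)\to0$ in probability, uniformly over $\mathcal P$, exists if and only if $p^3\log p=o(n^2)$.*

**Remark 1.** A window of length $k$ incurs sampling error $(pk/n)^{1/2}$ and noise error $(n\log p/k^3)^{1/2}$, and (1.1) balances them. The lower bound mirrors this balance. Feedback imitates a true excess variance in the lowest $n/k$ frequencies of the price path. The higher frequencies would expose the imitation, but the noise hides them.

The next result shows what data splitting still achieves, and that the independence in (E) matters.

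**Proposition 5.** *Under the conditions of Theorem 3, its lower bound holds with $r_n$ replaced by $p^{1/2}n^{-1/4}$ in each of the following cases:*

*(a) the target is $\Sigma$ instead of $T$;*

*(b) the target is $T$, and (E) is relaxed so that volatility may also depend on past noise.*

Part (a) is a routine spiked-model bound. Together with Theorem 2, it shows that $T$ is estimable and $\Sigma$ is not when $p\ge n^{1/2}$ and $r_n\to0$.

### 3.1 Models without Pervasive Factors

The proof of Theorem 3 uses large eigenvalues to steer $P_{-1}$. In the proportional regime, neither large eigenvalues nor noise are needed.

**Theorem 6.** *Suppose $p/n\to\gamma\in(0,\infty)$, and fix $\eta\in[0,1]$. There is $c>0$ such that, for all large $n$, there are two basic models $\mathbb P_0,\mathbb P_1\in\mathcal P$ with $I_p\preceq V_t\preceq2I_p$ under which the observations have exactly the same law. For every matrix estimator $\check\Sigma$ and every scalar estimator $\check m$,*

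$$\max_{i=0,1}\mathbb P_i\{d(\check\Sigma,T)\ge c\}\ge1/3,\qquad \max_{i=0,1}\mathbb P_i\{|\check m-p^{-1}\mathrm{tr}\,\Sigma^2|\ge c\}\ge1/3.$$

*Under $\mathbb P_1$ the volatility is constant in time and independent of $W$.*

The eigenvalues of $\Sigma$ lie in $[1,2]$, so the second inequality rules out consistent estimation of its spectral distribution. Since the two laws coincide, no specification test can detect the feedback.

## 4 Conclusion

Some restriction on volatility feedback is necessary for a dimension-free theory of NERIVE. Over $\mathcal P$ the optimal rate is (1.1), and a shorter pre-averaging window attains it.

In our lower bounds the covariance matrix changes abruptly at partition boundaries, as it might overnight. They do not apply to narrower classes, such as those with only scalar leverage. We have also not determined the exact rate when the eigenvalues are bounded and $p=o(n)$.

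## 5 Proof of Theorems

The constants $c,C$, and those implied by $\lesssim$, do not depend on $n$, $p$ or the model in $\mathcal P$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $z$ has independent, centered, uniformly sub-Gaussian coordinates, then with probability at least $1-2e^{-t}$,

$$|z^THz-Ez^THz|\le C(\sqrt t\,\|H\|_F+t\|H\|). \tag{5.1}$$

The unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points, and the norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. So if $G$ is a standard Gaussian matrix with $p$ rows and $H$ is symmetric, then with probability at least $1-2e^{-p}$,

$$\|GHG^T-\mathrm{tr}(H)I_p\|\le C(\sqrt p\,\|H\|_F+p\|H\|). \tag{5.2}$$

**Proof of Theorem 2.** The choice of $k$ and the condition $r_n\le1$ give

$$\frac{pk}n+\frac{n\log p}{k^3}+\frac p{k^2}+\frac{\log p}k\lesssim r_n^2. \tag{5.3}$$

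Fix $j$, and let $\mathbf Y=\mathbf X+\mathbf E$ be the $p\times n$ matrix of its observations. Write $\bar Y_i=\mathbf Yw_i$. Then $S_j=\mathbf YQ\mathbf Y^T$ with $Q=Q_+-Q_-$, where $Q_+=\psi^{-1}\sum_iw_iw_i^T$ and $Q_-\succeq0$ represents the correction in (2.3).

Each observation in a window appears exactly once in that window's correction, so $Q$ has zero diagonal. The entries of $Q_\pm$ are $O(k^{-2})$ and vanish at distance $2k$ or more from the diagonal. Thus

$$\|Q_\pm\|\lesssim1/k,\qquad\|Q\|_F^2\lesssim n/k^3. \tag{5.4}$$

Note also that $\Sigma_j\succeq\Gamma_j/L\succeq I_p/L$.

*Step 1: the martingale part, in all directions.* Let $M_t=\int_{\tau_{j-1}}^t\sigma\,dW$, and let $\mathbf M$ have columns $M_{v_s}$. Put $g(l)=\max\{0,\min(l,2k-l)\}$, so that $\sum_lg(l)^2=\psi$. Then $\mathbf Mw_i=\int g_i\,dM$, where $g_i=g(s-i-1)$ on $(v_{s-1},v_s]$. The function $g_i$ vanishes outside $(v_i,v_{i+2k}]$.

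For a fixed unit vector $x$, the martingale $N=x^T\Gamma_j^{-1/2}M$ has $d\langle N\rangle_t\le C_0\,dt$. Define

$$\zeta_i=\frac1\psi\Big\{\Big(\int g_i\,dN\Big)^2-\int g_i^2\,d\langle N\rangle\Big\}.$$

We have $\int g_i^2\,d\langle N\rangle\lesssim\psi/n$. By the exponential supermartingale, $\int g_i\,dN$ is sub-Gaussian given $\mathcal F_{v_i}$, with variance proxy $C\psi/n$. As $E(\zeta_i\mid\mathcal F_{v_i})=0$, it follows that

$$E(e^{t\zeta_i}\mid\mathcal F_{v_i})\le e^{Ct^2/n^2},\qquad|t|\le cn.$$

Split the indices into residue classes modulo $2k$. Within each class the $\zeta_i$ are $O(n/k)$ martingale differences. Hölder's inequality across the classes gives

$$E\exp\Big(t\sum_i\zeta_i\Big)\le\exp(Ct^2k/n),\qquad|t|\le cn/k.$$

The sum is a quadratic form in $x$. Chernoff's bound and the net show that its supremum over unit $x$, in absolute value, is $O_P(\sqrt{pk/n}+pk/n)$.

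The weight $\psi^{-1}\sum_ig_i^2$ lies in $[0,1]$ and equals one outside a set of length $O(k/n)$. Hence

$$d(\mathbf MQ_+\mathbf M^T,\Sigma_j)=O_P(r_n).$$

*Step 2: drift and non-synchronicity.* Let $\mathbf D$ have entries

$$\mathbf D_{as}=\int_{\tau_{j-1}}^{t_s^a}\mu_t^{(a)}dt-\big(M^{(a)}_{v_s}-M^{(a)}_{t_s^a}\big),$$

so that $\mathbf Xw_i=\mathbf Mw_i+\mathbf Dw_i$. The drift contributes $O(k^2/n)$ to $(\mathbf Dw_i)_a$. The martingale terms are uncorrelated in $s$ and have variance $O(1/n)$. Also, $\mathbf X_{as}-\mathbf X_{a,s-1}$ has second moment $O(1/n)$. Therefore

$$E\,\mathrm{tr}(\mathbf DQ_+\mathbf D^T)\lesssim\frac{pk}n+\frac p{k^2},\qquad E\,\mathrm{tr}(\mathbf XQ_-\mathbf X^T)\lesssim\frac p{k^2}.$$

Both matrices are positive semi-definite, so both have norm $O_P(r_n^2)$. The Cauchy–Schwarz inequality for the form $Q_+$ handles the cross term between $\mathbf M$ and $\mathbf D$. We obtain

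$$d(\mathbf XQ\mathbf X^T,\Sigma_j)=O_P(r_n),\qquad \mathbf X(Q_++Q_-)\mathbf X^T\preceq O_P(1)\,\Sigma_j. \tag{5.5}$$

*Step 3: the noise, in $p$ directions.* Condition on $\mathcal F_1$ and on the noise outside partition $j$. This fixes $\mathbf X$, $\Sigma_j$ and $P_{-j}$. For a column $x$ of $P_{-j}$, the vector $z=\mathbf E^Tx$ has independent, centered, sub-Gaussian coordinates, and

$$x^TS_jx=x^T\mathbf XQ\mathbf X^Tx+2x^T\mathbf XQz+z^TQz.$$

The last term has mean zero. By (5.1), (5.3), (5.4) and a union bound, its largest absolute value over the $p$ columns is $O_P(r_n)$.

The middle term is sub-Gaussian with variance proxy

$$C\|Q\mathbf X^Tx\|^2\lesssim k^{-1}x^T\mathbf X(Q_++Q_-)\mathbf X^Tx.$$

By (5.5), its largest absolute value relative to $x^T\Sigma_jx$ is $O_P(\sqrt{\log p/k})=O_P(r_n)$.

Thus $\max_x|x^TS_jx/x^T\Sigma_jx-1|=O_P(r_n)$ over the columns of $P_{-j}$. This maximum equals $\|\widehat\Sigma_jT_j^{-1}-I_p\|$, and (2.2) completes the proof. □

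The lower bounds need three lemmas. Put $\theta=n^{-1/3}$ and write (2.1) as $\widetilde\Sigma_j=\mathbf YB\mathbf Y^T$. Subtracting $X_{\tau_{j-1}}$ from each column of $\mathbf Y$ leaves this unchanged. In a basic model with covariance $V$ on the partition, we may therefore take

$$\mathbf Y=V^{1/2}GR+\eta G',\qquad R_{ts}=(nL)^{-1/2}1\{t\le s\},$$

where $G$ and $G'$ are independent standard Gaussian matrices. Let $F$ be the $2n\times n$ matrix that stacks $R$ on $\eta I_n$.

**Lemma 1.** *We have $\mathrm{tr}(RBR^T)=1/L+O(\theta)$, $\|RBR^T\|_F^2\asymp\theta$ and $|\mathrm{tr}\,B|\le2$. Each of $RBR^T$, $RB$ and $B$, and hence $FBF^T$, has spectral norm $O(\theta)$ and squared Frobenius norm $O(\theta)$.*

*Proof of Lemma 1.* Write $B=B_+-B_-$ for the two sums in (2.1). Then $0\preceq B_\pm\preceq(4/K)I_n$ and $\mathrm{tr}\,B=2(K-1)/K$. Since $n/K^2\asymp\theta$, the claims for $B$ follow.

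Next, $\mathrm{tr}(RB_+R^T)=(n-K)/(nL)$ and $\mathrm{tr}(RB_-R^T)\le1/K$. This gives the trace of $RBR^T$. It also gives $\|RB_\pm\|_F^2\le(4/K)\mathrm{tr}(RB_\pm R^T)\lesssim\theta^2$, which proves the claims for $RB$.

Finally, the entries of $RBR^T$ are $O(1/n)$ and vanish when $|t-t'|\ge K$. For $K<t,t'\le n-K$ with $0<|t-t'|<K$, they equal $(1-|t-t'|/K)/(nL)$. Since $K/n\asymp\theta$, the remaining claims follow. □

Put $q=\min(p,n^{1/3})$. For $1\le m\le q^{1/6}$ and unit vectors $U=(u_1,\dots,u_m)$, consider

$$V_t=I_p\ \text{ on }[\tau_1,\tau_{L-1}),\qquad V_t=I_p+U\Lambda U^T\ \text{ on }[\tau_{L-1},1],\qquad\Lambda=\frac p{m^3}\mathrm{diag}(1,\dots,m). \tag{5.6}$$

**Lemma 2.** *Let $n,p\to\infty$ in a basic model satisfying (5.6). Suppose $U$ is independent of the Brownian increments and noise after $\tau_1$, and $\|U^TU-I_m\|=O_P(m/\sqrt p)$. Then $P_{-1}$ has columns $h_1,\dots,h_m$ with $\min_l|h_l^Tu_l|\to1$ in probability.*

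*Proof of Lemma 2.* Given $U$, the data of the last partition have the law of $\mathbf Y_0+U\Lambda^{1/2}ZR$. Here $\mathbf Y_0$ is a data matrix with $V=I_p$, and $Z$ is an independent $m\times n$ standard Gaussian matrix.

By Lemma 1 and (5.2), each two-scale matrix with $V=I_p$ has norm $O_P(1+p\theta)$. Lemma 1 also gives

$$E\|ZRBR^TZ^T-I_m/L\|_F^2\lesssim m^2\theta,\qquad E\|ZRB\mathbf Y_0^T\|_F^2\lesssim mp\theta.$$

Since $\|\Lambda\|=p/m^2$ and $\theta\le1/q$,

$$\|\widetilde\Sigma_{-1}-U\Lambda U^T/L\|=O_P(p/\sqrt{mq})=o_P(p/m^3).$$

The orthonormal frame $\bar U=U(U^TU)^{-1/2}$ satisfies $\|U-\bar U\|=O_P(m/\sqrt p)$. So the same bound holds with $\bar U$ in place of $U$. The nonzero eigenvalues of $\bar U\Lambda\bar U^T/L$ are separated from each other and from zero by $p/(Lm^3)$. The Davis–Kahan theorem gives the result. □

Let $\pi_0$ be the uniform law on $\{\pm p^{-1/2}\}^p$. For symmetric $\Omega$, let $\pi_\Omega(u)\propto\exp(u^T\Omega u)\pi_0(u)$. The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

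**Lemma 3.** *Suppose $\|\Omega-\omega I_p\|\le p/8$ for some scalar $\omega$. If $u\sim\pi_\Omega$, $\|x\|=1$ and $0\le b<p/4$, then*

$$E(x^Tu)^4\le C/p^2,\qquad E\exp\{b(x^Tu)^2\}\le(1-4b/p)^{-1/2}.$$

*Proof of Lemma 3.* The law of $s=\sqrt p\,u$ is proportional to $\exp(s^TAs/2)$, where $A=2(\Omega-\omega I_p)/p+I_p/4$ satisfies $0\preceq A\preceq I_p/2$. Let $z\mid s\sim N(A^{1/2}s,I_p)$. Given $z$, the signs are independent, with mean vector $\tanh(A^{1/2}z)$.

The density of $z$ is proportional to $e^{-\Psi}$, where

$$\Psi(z)=\|z\|^2/2-\sum_a\log\cosh(A^{1/2}z)_a.$$

This function is even, and $\nabla^2\Psi\succeq I_p/2$. By the Bakry–Émery criterion and Herbst's argument (Ledoux, 2001, Chapter 5), every centered $\ell$-Lipschitz function $f$ satisfies $Ee^{tf(z)}\le e^{t^2\ell^2}$.

The function $f(z)=x^T\tanh(A^{1/2}z)$ is odd and has $\ell^2\le1/2$. Applying Hoeffding's lemma given $z$, we obtain $Ee^{tx^Ts}\le e^{t^2}$ for all real $t$. The moment bound follows. For the second bound, integrate over $t\sim N(0,2b/p)$. □

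We use the second-moment method for spiked alternatives, as in Berthet and Rigollet (2013). For a unit vector $u$ and $0\le\alpha\le1/2$, the density of $N(0,I_p+\alpha uu^T)$ relative to $N(0,I_p)$ is

$$\ell_u(x)=(1+\alpha)^{-1/2}\exp\Big\{\frac{\alpha(u^Tx)^2}{2(1+\alpha)}\Big\}.$$

Under $N(0,I_p)$,

$$E\,\ell_u\ell_{u'}=\{1-\alpha^2(u^Tu')^2\}^{-1/2}\le\exp\{\alpha^2(u^Tu')^2\}. \tag{5.7}$$

**Proof of Theorem 3.** Take $m=\lfloor q^{1/6}\rfloor$ for the first assertion, so that $\log(2m)\asymp\log p$. Take $m=1$ for the second. For a small constant $\delta>0$, set

$$\rho=\min\big\{1,(p^3\log(2m)/n^2)^{1/8}\big\},\qquad\alpha=\delta\rho,\qquad J=\min\{n,\lceil p/\rho^2\rceil\}.$$

Then $J\alpha^2\le2\delta^2p$. The constants $C$ in Step 2 do not depend on $\delta$.

*Step 1: the two models.* For $1\le i<n$, put

$$\phi_i(s)=\sqrt{2/n}\,\sin(\pi is/n),\qquad\nu_i=\{4nL\sin^2(\pi i/(2n))\}^{-1}\le n/i^2.$$

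These are the eigenvectors and eigenvalues of the covariance matrix of the discrete Brownian bridge on the first partition. Define

$$\xi_0=\sqrt L\,X_{\tau_1},\qquad\xi_i=\nu_i^{-1/2}\sum_{s<n}\phi_i(s)\{X_{v_s}-(s/n)X_{\tau_1}\}.$$

If the covariance on that partition is $V$, then $\xi_0,\dots,\xi_{n-1}$ are i.i.d. $N(0,V)$. Put

$$\xi=(\xi_i)_{0\le i<J},\qquad\Omega=\frac\alpha{2(1+\alpha)}\sum_{i<J}\xi_i\xi_i^T.$$

The models are as follows.

- Under $\mathbb P_0$, $V_t=I_p$ on the first partition. At time $\tau_1$, draw $u_1,\dots,u_m$ independently from $\pi_\Omega$.
- Under $\mathbb P_1$, draw $u\sim\pi_0$ at time $0$, and let $V_t=I_p+\alpha uu^T$ on the first partition. At time $\tau_1$, draw $\iota$ uniformly from $\{1,\dots,m\}$, set $u_\iota=u$, and draw the other $u_l$ independently from $\pi_\Omega$.

Both models continue according to (5.6), with independent noise. Since $\mathrm{tr}\,\Lambda\le p/m$, all diagonal entries of $V_t$ are at most $2$. So both models lie in $\mathcal P$, with $\Gamma_j=V_{\tau_{j-1}}$.

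Under $\mathbb P_1$, the posterior law of $u$ given $\xi$ is $\pi_\Omega$. Hence, in both models, the columns of $U$ are i.i.d. $\pi_\Omega$ given $\xi$. Under $\mathbb P_1$, the index $\iota$ is independent of $(\xi,U)$.

*Step 2: the models are hard to distinguish, even when $U$ is revealed.* By (5.7) and Lemma 3 with $\Omega=0$, the $\chi^2$ divergence of the $\mathbb P_1$-law of $\xi$ from its $\mathbb P_0$-law is at most

$$(1-4J\alpha^2/p)^{-1/2}-1\le C\delta^2.$$

Let $\mathcal E$ be the event that $\Omega$ satisfies the hypothesis of Lemma 3. Since $\alpha(\sqrt{pJ}+p)\le3\delta p$, (5.2) gives $\mathbb P_0(\mathcal E)\to1$ for small $\delta$.

Define the noisy coefficients

$$y_i=(\nu_i+\eta^2)^{-1/2}\Big\{\nu_i^{1/2}\xi_i+\sum_{s<n}\phi_i(s)\epsilon(s)\Big\},\qquad y=(y_i)_{J\le i<n}.$$

Given $(\xi,U)$, the vectors in $y$ are i.i.d. $N(0,I_p)$ under $\mathbb P_0$. Under $\mathbb P_1$, given also $\iota$, they are independent $N(0,I_p+\alpha_iu_\iota u_\iota^T)$ with $\alpha_i=\alpha\nu_i/(\nu_i+\eta^2)$. If $J<n$, then

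$$b:=\sum_{i\ge J}\alpha_i^2\le C\alpha^2n^2/J^3\le C\delta^2\rho^8n^2/p^3\le C\delta^2\log(2m).$$

If $J=n$, then $b=0$. By (5.7), the conditional $\chi^2$ divergence for $y$ is at most

$$m^{-2}\sum_{l,l'}\exp\{b(u_l^Tu_{l'})^2\}-1.$$

On $\mathcal E$, Lemma 3 bounds its mean over $U$ by

$$\frac{e^b-1}m+(1-4b/p)^{-1/2}-1\le C\delta^2+o(1).$$

Here we used $(2m)^t-1\le2mt$ for $0\le t\le1$.

Total variation is at most the square root of the $\chi^2$ divergence. Adding the distance between the marginal laws of $(\xi,U)$ and the $\mathbb P_0$-mean distance between the conditional laws of $y$, we find that the two laws of $(\xi,U,y)$ are within $C\delta+o(1)$.

The full data $Y$ are a function of $(\xi,U,y)$, the remaining noise coordinates and the Brownian increments after $\tau_1$. The last two are independent of $(\xi,U,y)$ and have the same law in both models. We can therefore fix $\delta$ so that, for large $n$, the two laws of $(Y,U)$ are within $0.05$ in total variation.

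*Step 3: the targets are separated.* Define the following functions of $(Y,U)$:

$$T^{(0)}=I_p+L^{-1}\Phi_L(U\Lambda U^T),\qquad T^{(l)}=T^{(0)}+(\alpha/L)\Phi_1(u_lu_l^T).$$

Then $T=T^{(0)}$ under $\mathbb P_0$, and $T=T^{(\iota)}$ under $\mathbb P_1$. Let $\mathcal G$ be the event that, for all $1\le l\le m$,

$$u_l^T\Phi_1(u_lu_l^T)u_l\ge1/2\qquad\text{and}\qquad u_l^TT^{(0)}u_l\le C_1.$$

We bound its probability under $\mathbb P_0$. On $\mathcal E$, Lemma 3 gives $E(\|U^TU-I_m\|_F^2\mid\xi)\lesssim m^2/p$, so Lemma 2 applies. Since $u_l^T\Phi_1(u_lu_l^T)u_l\ge(h_l^Tu_l)^4$, the first condition holds with probability tending to one.

Given $\xi$, the matrix $U$ is independent of the data in partitions $1,\dots,L-1$, and hence of the columns $x_1,\dots,x_p$ of $P_{-L}$. On $\mathcal E$, Lemma 3 and the Cauchy–Schwarz inequality give

$$E\Big\{\sum_l(u_l^TT^{(0)}u_l-1)\,\Big|\,\xi\Big\}=\frac1L\sum_{l,l',a}\Lambda_{l'l'}E\{(x_a^Tu_l)^2(x_a^Tu_{l'})^2\mid\xi\}\lesssim\frac{m\,\mathrm{tr}\,\Lambda}p\le1.$$

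The summands on the left are non-negative. By Markov's inequality, $\mathbb P_0(\mathcal G)\ge0.95$ for a large constant $C_1$ and all large $n$.

Put $t_0=\alpha/\{2L(2C_1+1)\}$. On $\mathcal G$, no symmetric $A$ has both $d(A,T^{(0)})<t_0$ and $d(A,T^{(l)})<t_0$. Otherwise

$$\alpha/(2L)\le u_l^T(T^{(l)}-T^{(0)})u_l<t_0(2C_1+1)=\alpha/(2L).$$

Suppose that $\mathbb P_0\{d(\check\Sigma,T)\ge t_0\}<1/3$. Then $\mathcal G\cap\{d(\check\Sigma,T^{(0)})<t_0\}$ has $\mathbb P_1$-probability at least $2/3-0.05-0.05>1/3$. On this event, $d(\check\Sigma,T^{(\iota)})\ge t_0$. Since $t_0\asymp\rho$, the theorem follows. □

Corollary 4 is immediate from Theorems 2 and 3.

**Proof of Proposition 5.** In the preceding proof take $m=1$ and $\alpha=\delta\min(1,p^{1/2}n^{-1/4})$. Put $y_0=\xi_0$ and $\alpha_0=\alpha$. Replace $\xi$ by $(y_i)_{0\le i<n}$, and replace $\Omega$ by $\sum_i\alpha_iy_iy_i^T/\{2(1+\alpha_i)\}$. Then $\pi_\Omega$ is again the posterior law of $u$, and

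$$\sum_i\alpha_i^2\le C\alpha^2\sqrt n\le C\delta^2p.$$

By (5.7), Lemma 3 and (5.2), the $\chi^2$ divergence is at most $C\delta^2$ and $\mathbb P_0(\mathcal E)\to1$. No coefficients remain to be treated in Step 2, and Step 3 is unchanged. This proves (b).

For (a), set $V_t=I_p$ after $\tau_1$ in both models. They then belong to $\mathcal P$, and the same divergence bound applies. The targets are $I_p$ and $I_p+(\alpha/L)uu^T$. Comparing quadratic forms at $u$ as in Step 3 gives the claim. □

**Proof of Proposition 1.** Apply Lemma 2 with $m=1$. Up to sign, a column $h$ of $P_{-1}$ satisfies $\|h-\beta/\sqrt p\|=o_P(1)$. By the law of large numbers, $x=h^TX_{\tau_1}$ has $x^2=\{2/(\pi L)+o_P(1)\}p$.

In the first partition write $\mathbf Y^Th=xe+z$, where $e=(s/n)_{s\le n}$. The vector $h$ is independent of the Brownian bridge and the noise in this partition. So $z$ has the law of a scalar bridge plus noise.

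From (2.1), $e^TBe\sim K/n$. Telescoping gives $e^TBz=O_P(K/n)$. Adding an independent $N(0,1/L)$ multiple of $e$ to $z$ gives a scalar Brownian motion plus noise, so Lemma 1 yields $z^TBz=O_P(1)$. Hence

$$L\,h^T\widetilde\Sigma_1h=\{2/\pi+o_P(1)\}\,pK/n.$$

Since $T_1=I_p/L$, the result follows. □

**Proof of Theorem 6.** By the metric entropy of the Grassmannian (Szarek, 1982), there are a constant $c_1>0$ and a set $\mathcal H$ of orthogonal projections of rank $\lfloor p/2\rfloor$ such that $\log|\mathcal H|\ge c_1p^2$ and $\|\Pi-\Pi'\|_F^2\ge c_1p$ for distinct members. Put the uniform prior on $\{I_p+\alpha\Pi:\Pi\in\mathcal H\}$, where $\alpha\in(0,1]$ is a small constant. Posterior laws below are given $(X_{v_s})_{s\le n}$.

- Under $\mathbb P_1$, draw $V$ from the prior and use it throughout $[0,1]$.
- Under $\mathbb P_0$, draw $V'$ from the prior and use it on the first partition. At $\tau_1$, draw $V$ from the posterior and use it thereafter.

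Under $\mathbb P_1$, let $V'$ be an auxiliary posterior draw. In both models, $V$ and $V'$ are then conditionally i.i.d. given the first $n$ prices. This is the usual exchangeability of the truth and a posterior draw. Consequently $(V,V',Y)$ has the same law in both models, and we may compare the two targets on one probability space.

The mutual information between $V$ and the first $n$ prices is at most $n\max_V\mathrm{KL}\{N(0,V)\,\|\,N(0,I_p)\}\le np\alpha^2$. Fano's inequality gives

$$\mathbb P(V'=V)\le\frac{np\alpha^2+\log2}{c_1p^2}\le0.1$$

for small $\alpha$ and large $n$. Condition on a pair $V\ne V'$, and put $\Delta=V-V'$. The two matrices have the same spectrum, so

$$\mathrm{tr}\,\Delta=0,\qquad\|\Delta\|\le1,\qquad\mathrm{tr}(V\Delta)=\|\Delta\|_F^2/2\ge cp.$$

The two values of $\Sigma$ are $V$ and $V-\Delta/L$. The corresponding values of $p^{-1}\mathrm{tr}\,\Sigma^2$ differ by $(L^{-1}-L^{-2})\|\Delta\|_F^2/p\ge c$.

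The two values of $T$ differ by $\Phi_1(\Delta)/L$. Put $A=\widetilde\Sigma_{-1}$. The matrix $A^2$ is positive semi-definite and diagonal in the basis $P_{-1}$, so

$$\|\Phi_1(\Delta)\|\ge\mathrm{tr}(A^2\Delta)/\mathrm{tr}(A^2). \tag{5.8}$$

To bound this ratio, rotate so that $V=\mathrm{diag}(\lambda_a)$, with $\lambda_a\in[1,2]$. Concatenate partitions $2,\dots,L$, and let $B$, $R$ and $F$ denote the corresponding block-diagonal matrices. Then $A=\mathbf YB\mathbf Y^T$, where the rows of $\mathbf Y$ are independent centered Gaussian vectors with covariance matrices $C_a=\lambda_aR^TR+\eta^2I$.

Changing the sign of a row shows that $EA^2$ is diagonal. By Lemma 1, $EA_{aa}^2=O(1)$ and $\mathrm{tr}(BC_aBC_b)=O(\theta)$. The latter trace equals $EA_{ab}^2$ for $a\ne b$. Therefore

$$(EA^2)_{aa}=\sum_b\mathrm{tr}(BC_aBC_b)+O(1)=\lambda_ab_1+b_2+O(1),$$

where $b_1$ and $b_2$ do not depend on $a$, and

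$$b_1=\sum_b\mathrm{tr}(BR^TRBC_b)\ge p\|RBR^T\|_F^2\ge cp\theta.$$

Since $p\theta\to\infty$ and $\mathrm{tr}\,\Delta=0$,

$$E\,\mathrm{tr}(A^2\Delta)=b_1\mathrm{tr}(V\Delta)+O(p)\ge cp^2\theta,\qquad E\,\mathrm{tr}(A^2)\le Cp^2\theta.$$

The gradient of $\mathrm{tr}(A^2\Delta)$ in $\mathbf Y$ is $2(A\Delta+\Delta A)\mathbf YB$. Also $C_a\preceq2F^TF$, and $E\|\mathbf YBF^T\|_F^2\lesssim p\theta$ by Lemma 1. The Gaussian Poincaré inequality gives

$$\mathrm{Var}\{\mathrm{tr}(A^2\Delta)\}\lesssim E\{\mathrm{tr}(A^2)\,\|\mathbf YBF^T\|_F^2\}\lesssim p^3\theta^2=o(p^4\theta^2).$$

The second inequality uses the Cauchy–Schwarz inequality and the equivalence of the $L^1$ and $L^2$ norms for Gaussian polynomials of degree at most four.

By Chebyshev's and Markov's inequalities, the ratio in (5.8) exceeds a positive constant with conditional probability at least $0.9$. Thus each pair of targets is separated by a constant with probability at least $0.8$. On that event, any estimator is at least half that distance from one of the two targets. So it errs by that much with probability at least $0.4$ in one of the models. Finally, $I_p\preceq T\preceq2I_p$ gives $d(\check\Sigma,T)\ge\|\check\Sigma-T\|/2$. □

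## References

Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *Journal of Econometrics*, 181.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Annals of Statistics*, 41.

Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. *Journal of Econometrics*, 159.

Christensen, K., Nielsen, M. S. and Podolskij, M. (2022). High-dimensional estimation of quadratic variation based on penalized realized variance. arXiv:2103.03237.

Ding, Y. and Zheng, X. (2022). High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation. arXiv:2211.10203.

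Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications*, 119.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics*, 44.

Lam, C. and Feng, P. (2018). A nonparametric eigenvalue-regularized integrated covariance matrix estimator for asset return data. *Journal of Econometrics*, 206.

Lam, C. and Qian, C. Integrated volatility matrix estimation with nonparametric eigenvalue regularization. Working paper, London School of Economics.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

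Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*.

Szarek, S. J. (1982). Nets of Grassmann manifold and orthogonal group. *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics*, 46.

Wang, Y.-X., Lei, J. and Fienberg, S. E. (2016). A minimax theory for adaptive data analysis. arXiv:1602.04287.

Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Annals of Statistics*, 46.

Zhang, L. (2011). Estimating covariation: Epps effect, microstructure noise. *Journal of Econometrics*, 160.

Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. *Annals of Statistics*, 39.
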